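# On the strong uniqueness of low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen proved that if $\ell^1$ minimization recovers all $m$-sparse vectors, then so does every admissible sparsity measure, and that applying an admissible function to a measure never makes it worse. For low-rank matrices this is known for concave measures. Without concavity the triangle inequality fails and, as we show, so does the null space characterization of recovery. We prove that the theorem nevertheless holds for all admissible measures. We then determine all functions of the singular values, separable or not, that recover every matrix of rank at most $m$ whenever the nuclear norm does. This rests on an inequality for three matrices with zero sum, which strengthens the concave Mirsky inequality. As a by-product we find the exact class of measures for which the $\ell^1$ theorem on vectors holds.

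## 1 Introduction

A low-rank matrix is often estimated from linear measurements by minimizing the nuclear norm [10] or a nonconvex function of the singular values [7]. One would like to know that passing from the first to the second cannot destroy a recovery guarantee. For sparse vectors, Gribonval and Nielsen [5] gave this assurance for the class $\mathcal M$ of **admissible sparsity measures**. These are given by the non-decreasing functions $f:[0,\infty)\to[0,\infty)$, not identically zero, with $f(0)=0$ and $f(t)/t$ non-increasing. Such functions are positive on $(0,\infty)$. The class is stable under composition, minimum and maximum, and the last operation produces nonconcave members, such as the example $\max(t/2,\min(t^{1/2},t^0))$ of [5]. Here $0^0=0$.

We work with $N\times n$ matrices over $\mathbb K=\mathbb R$ or $\mathbb C$, where $N\ge n\ge2$. A **spectrum** is a non-increasing, nonnegative, finitely supported sequence. The spectrum $\sigma(X)$ of a matrix is its list of singular values, padded with zeros. We write $x,y,z$ for the spectra of $X,Y,Z$, and $\|X\|_f:=\sum_if(x_i)$. A subscript $p$ stands for $f(t)=t^p$, so $\|X\|_1$ is the nuclear norm and $\|X\|_0$ is the rank.

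Given a linear measurement map $\mathbf A$, a **competitor** of $X$ is a matrix $Y\ne X$ with $\mathbf AY=\mathbf AX$. Let $1\le m\le n$. A real function $\Phi$ on spectra **recovers rank $m$** for $\mathbf A$ if $\Phi(x)<\Phi(y)$ for every $X$ of rank at most $m$ and every competitor $Y$. Let $m_f(\mathbf A)$ be the largest rank recovered by $\|\cdot\|_f$, or $0$ if there is none. We ask two questions:

1/ does the comparison of admissible measures in [5] hold for matrices, including the nonconcave measures?

2/ exactly which penalties inherit the guarantees of the nuclear norm?

The answers are as follows.

**Theorem 1.** *For every measurement map $\mathbf A$ and all $f,g\in\mathcal M$,*
$$m_0(\mathbf A)\ge m_{g\circ f}(\mathbf A)\ge m_f(\mathbf A)\ge m_1(\mathbf A).\tag{1}$$

**Theorem 2.** *Let $m\ge1$, and let $x,y$ be spectra with $x_{m+1}=0$. They are the spectra of a matrix and a competitor, for some matrix size and some $\mathbf A$ with $m_1(\mathbf A)\ge m$, if and only if*
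$$\sum_{i\le m}|x_i-y_i|<\sum_{i>m}y_i.\tag{2}$$
*Consequently, a function $\Phi$ on spectra recovers rank $m$ whenever the nuclear norm does if and only if $\Phi(x)<\Phi(y)$ for all such pairs satisfying (2).*

Theorem 2 assumes no continuity, monotonicity or separability of $\Phi$. It replaces a statement about all measurement maps by an inequality between two sequences.

Earlier work on matrices goes through null space conditions. Oymak, Mohan, Fazel and Hassibi [9] used them to transfer recovery conditions from vectors to matrices. Yue and So [12] and Audenaert [1] proved the concave Mirsky inequality
$$\sum_i|f(x_i)-f(y_i)|\le\|X-Y\|_f\qquad(f\in\mathcal M\text{ concave}),\tag{3}$$
and Foucart [3] gave a simpler proof. It yields a null space characterization of recovery for concave $f$, after which (1) for concave measures follows as it does for vectors. See also [7] for a comparison of concave penalties with the nuclear norm, and Tran and Webster [11] for nonseparable concave penalties on vectors. We know of no earlier result covering all of $\mathcal M$ for matrices, and of no characterization like Theorem 2.

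In Section 2 we show that the null space method breaks down outside the concave class, and we prove a uniqueness criterion to replace it. In Section 3 we deduce Theorem 1, strengthen (3), and prove Theorem 2. We then make Theorem 2 explicit for separable penalties and treat matrices that are only approximately of low rank.

## 2 Uniqueness conditions without concavity

We use freely the min-max principle, Weyl's inequality $\sigma_{i+j-1}(X+Y)\le x_i+y_j$, and Mirsky's inequality $\sum_{i\le m}|x_i-y_i|\le\sum_{i\le m}\sigma_i(X-Y)$; see [2].

If $\|\cdot\|_f$ recovers rank $m$, then the **null space condition**
$$\sum_{i\le m}f(z_i)<\sum_{i>m}f(z_i)\qquad\text{for all }Z\in\operatorname{Ker}(\mathbf A),\ Z\neq0,\tag{4}$$
holds. To see this, split the singular value decomposition of $Z$ after $m$ terms. For vectors, the converse follows from the triangle inequality for $\|\cdot\|_f$, and the proof in [5] depends on that converse.

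For matrices, the triangle inequality forces concavity. Indeed, for $0\le b\le a$, two positive semidefinite rank-one matrices of norm $a$ can have a sum with spectrum $(a+b,a-b)$. The triangle inequality then gives $f(a+b)+f(a-b)\le2f(a)$. The next example shows that (4) itself is no longer sufficient.

*Example 1.* Let $f(t)=\max(4t^0,\min(t,9))$, which is admissible. Let $\operatorname{Ker}(\mathbf A)$ be spanned by $Z=\operatorname{diag}(-6,1,4)$. For every $\lambda>0$,
$$f(6\lambda)-f(4\lambda)\le f(6\lambda)/3\le3<f(\lambda),$$
so (4) holds with $m=1$. However, the matrices
$$X=\frac17\begin{pmatrix}60&6\sqrt5&0\\6\sqrt5&3&0\\0&0&0\end{pmatrix},\qquad Y=X+Z=\frac17\begin{pmatrix}18&6\sqrt5&0\\6\sqrt5&10&0\\0&0&28\end{pmatrix}$$
have spectra $(9,0,0)$ and $(4,4,0)$. Thus $X$ has rank one and $\|Y\|_f=8<9=\|X\|_f$.

Our replacement for (4) says that recovery improves itself. A competitor still loses if it is not charged for exceeding $X$ in any of the first $m$ singular values.

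**Lemma 1.** *Let $f$ be non-decreasing with $f(0)=0$. Then $\|\cdot\|_f$ recovers rank $m$ if and only if every $X$ of rank at most $m$ and every competitor $Y$ satisfy*
$$\sum_{i\le m}\big(f(x_i)-f(y_i)\big)_+<\sum_{i>m}f(y_i).\tag{5}$$

The idea is to remove an unfavourable pair $x_i<y_i$ and insert a pair of very large, almost equal singular values, without changing $Y-X$. To keep the inequality in (5) strict we need an exact version of this limiting construction. The next lemma provides it. It also follows from the convexity theory in [8], but we give an elementary proof modelled on Horn's boundary argument [6].

**Lemma 2.** *The set $\mathcal H\subset\mathbb R^{3n}$ of triples $S(X_1,X_2):=(\sigma(X_1),\sigma(X_2),\sigma(X_1+X_2))$ is a finite union of closed polyhedral cones.*

*Proof.* The map $S$ is continuous and proper, so $\mathcal H$ is closed. Let $\mathcal P$ be the union of the linear hyperplanes having a normal vector with entries in $\{0,\pm1\}$. Put $X_3=X_1+X_2$. Call $(X_1,X_2)$ regular if each $X_a$ has $n$ distinct positive singular values. Regular pairs form a dense open set, which contains every pair mapped outside $\mathcal P$.

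Near a regular pair $S$ is smooth, and the gradient of $\sigma_i$ at $X_a$ is $u_i^a(v_i^a)^*$, formed from the $i$-th singular vectors. For $\alpha\in\mathbb R^n$ put $W_a(\alpha)=\sum_i\alpha_iu_i^a(v_i^a)^*$. A nonzero vector $(\alpha,\beta,-\gamma)$ annihilates the range of $dS$ exactly when
$$W_1(\alpha)=W_2(\beta)=W_3(\gamma).\tag{6}$$
Passing to the partial isometry in the polar decomposition of this common matrix shows that (6) also holds for the sign vectors of $\alpha,\beta,\gamma$. Pairing that partial isometry with $X_1+X_2=X_3$ gives $S(X_1,X_2)\in\mathcal P$.

Hence $S$ is a submersion at every pair mapped outside $\mathcal P$. So $\mathcal H\setminus\mathcal P$ is both open and closed in $\mathbb R^{3n}\setminus\mathcal P$, and is a union of chambers of the arrangement.

It remains to show that $S^{-1}(\mathcal P)$ has empty interior, for then $\mathcal H$ is the closure of this union. Otherwise a product of two open sets, consisting of regular pairs, is mapped into a single hyperplane. On this product (6) holds with a fixed nonzero $(\alpha,\beta,\gamma)$. Its first member depends only on $X_1$ and its second only on $X_2$, so both equal a constant $W\ne0$. Then $X_1W^*$ is Hermitian for $X_1$ in an open set, hence for all $X_1$. This is false for $X_1=uv^*$ with $Wv\ne0$ and $u$ not parallel to $Wv$. ∎

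**Lemma 3.** *Let $X$ have rank at most $m$, let $Y=X+Z$, and let $i\le m$. Denote by $\hat x,\hat y$ the spectra $x,y$ with their $i$-th entries deleted. There is a matrix $X'$ of rank at most $m$ such that the spectra of $X'$ and $Y'=X'+Z$ satisfy $x'_1\ge y'_1$ and*
$$x'_{j+1}\ge\hat x_j,\qquad y'_{j+1}\le\hat y_j\qquad(1\le j<n).\tag{7}$$

*Proof.* As in the usual proof of Weyl's inequality, choose a unit vector $w\in\mathbb K^n$ orthogonal to the first $i-1$ right singular vectors of $X$ and to the last $n-i$ right singular vectors of $Y$. Put $P=I-ww^*$, $a=\sigma(XP)$ and $b=\sigma(YP)$. We claim that
$$a_j\ge\hat x_j,\qquad b_j\le\hat y_j\qquad(1\le j<n).$$

For $j<i$, the matrix $XP$ agrees with $X$ on its first $j$ right singular vectors, so $a_j\ge x_j$. Also $b_j\le y_j$, since $P$ is a contraction.

For $j\ge i$, Weyl's inequality gives $a_j\ge x_{j+1}$. The vector $w$ and the last $n-j$ right singular vectors of $Y$ span a space of dimension $n-j+1$, on which $YP$ has norm at most $y_{j+1}$. Hence $b_j\le y_{j+1}$, and the claim follows.

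Let $u$ be an $m$-th left singular vector of $XP$, with its sign chosen so that $\operatorname{Re}\langle u,Zw\rangle\le0$. For $t>a_1$ put
$$X_t=XP+tuw^*,\qquad Y_t=X_t+Z=YP+(tu+Zw)w^*.$$
Since $X_tX_t^*=XPX^*+t^2uu^*$, we have
$$\sigma(X_t)=\big(\sqrt{t^2+a_m^2},\,a_1,\dots,a_{m-1},0,\dots\big).$$
Since $Y_t-YP$ has rank at most one, $\sigma_{j+1}(Y_t)\le b_j$. As $\hat x_j=0$ for $j\ge m$, the pair $(X_t,Y_t)$ satisfies (7) and the rank constraint. Moreover
$$\sigma_1(Y_t)^2\le b_1^2+|tu+Zw|^2\le t^2+b_1^2+|Zw|^2,$$
so $\limsup_{t\to\infty}\big(\sigma_1(Y_t)-\sigma_1(X_t)\big)\le0$.

By Lemma 2, the triples $(x',z',y')\in\mathcal H$ satisfying $z'=z$, $x'_{m+1}=0$ and (7) form a finite union of closed polyhedra. The values of $y'_1-x'_1$ on this union therefore form a closed subset of $\mathbb R$. Its infimum is at most $0$, so it contains a value that is at most $0$. Take matrices $X',Y'$ realizing such a triple. Their difference has the same spectrum as $Z$, so multiplying both on the left and right by suitable unitary matrices over $\mathbb K$ makes it equal to $Z$. ∎

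*Proof of Lemma 1.* Clearly (5) implies $\|X\|_f<\|Y\|_f$. Conversely, assume recovery and let $T=\{i\le m:x_i<y_i\}$. Apply Lemma 3 successively at the indices of $T$, in increasing order. A step at $i$ does not move the positions after $i$.

The final pair $X',Y'$ has $x'_j\ge y'_j$ in its first $|T|$ positions. The other positions correspond to the indices outside $T$, with the entry of $x$ not decreased and the entry of $y$ not increased. Thus
$$\|X'\|_f-\|Y'\|_f\ \ge\ \sum_{i\notin T}\big(f(x_i)-f(y_i)\big)=\sum_{i\le m}\big(f(x_i)-f(y_i)\big)_+-\sum_{i>m}f(y_i).$$
The left side is negative, because $X'$ has rank at most $m$ and $Y'$ is a competitor of $X'$. ∎

## 3 Uniqueness of low-rank solutions

Theorem 1 is a special case of the following result, which also covers weighted and nonseparable penalties.

**Theorem 3.** *Let $f$ be non-decreasing with $f(0)=0$, and suppose that $\|\cdot\|_f$ recovers rank $m$ for $\mathbf A$. Then so does each of the following:*

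1. *$\sum_iw_i\,g(f(x_i))$, where $g\in\mathcal M$, $0\le w_1\le w_2\le\cdots$ and $w_{m+1}>0$;*
2. *$\Psi(f(x_1),\dots,f(x_n))$, where $\Psi:[0,\infty)^n\to\mathbb R$ is symmetric, concave and strictly increasing in each variable.*

Theorem 2 will follow from the case $f(t)=t$ of the next inequality.

**Theorem 4.** *If $X+Y+Z=0$ and $f\in\mathcal M$ is concave, then*
$$2\sum_i\max\{f(x_i),f(y_i),f(z_i)\}\le\|X\|_f+\|Y\|_f+\|Z\|_f.\tag{8}$$

Omitting $f(z_i)$ from the maximum gives (3). For $f(t)=t$, (8) is a family of linear inequalities, so it is implicitly contained in the Horn-type description of singular values of sums [4]. We prove that case directly.

### 3.1 Proofs of Theorems 1 and 3

Let $Y$ be a competitor of a matrix $X$ of rank at most $m$. Put $F_i=f(x_i)$ and $G_i=f(y_i)$. By Lemma 1,
$$\delta:=\sum_{i>m}G_i-\sum_{i\le m}(F_i-G_i)_+>0,$$
and in particular $G_{m+1}>0$.

For the first assertion let $\kappa=g(G_{m+1})/G_{m+1}>0$. Admissibility gives $g(F_i)-g(G_i)\le\kappa(F_i-G_i)_+$ for $i\le m$, and $g(G_i)\ge\kappa G_i$ for $i>m$. Hence
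$$\sum_iw_i\big(g(G_i)-g(F_i)\big)\ge w_{m+1}\kappa\delta>0.\tag{9}$$

For the second assertion let $k>m$ be the number of positive $G_i$. The restriction of $\Psi$ to the first $k$ variables has a supergradient $w$ at the interior point $G$. Strict monotonicity gives $w_i>0$. Symmetry gives $(w_i-w_j)(G_i-G_j)\le0$, and allows us to permute $w$ within groups of equal $G_i$. We may therefore take $w$ non-decreasing. By (9) with $g(t)=t$,
$$\Psi(G)-\Psi(F)\ge\sum_{i\le k}w_i(G_i-F_i)>0.$$

With all weights equal to $1$ we get $m_{g\circ f}\ge m_f$. The two outer inequalities in (1) are instances of this one, with outer function $t^0$ and with inner function $t$, respectively. ∎

### 3.2 Proof of Theorem 4

Real matrices can be viewed as complex ones, so take $\mathbb K=\mathbb C$. In this proof we allow all $N\ge n\ge0$.

*The case $f(t)=t$.* Call the matrices $X_1,X_2,X_3$. Write $X_a=U_aH_a$, where $H_a$ is positive semidefinite and $U_a:\mathbb C^n\to\mathbb C^N$ is an isometry. For each $i\le n$ let $a(i)$ maximize $\sigma_i(X_a)$.

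Choose unit vectors $e_1,\dots,e_n$ recursively. The vector $e_i$ lies in the span of the first $i$ eigenvectors of $H_{a(i)}$, and satisfies one homogeneous linear condition for each $j<i$:
$$\langle e_i,e_j\rangle=\begin{cases}0,&a(j)=a(i),\\ \langle U_{a(i)}e_i,U_{a(j)}e_j\rangle,&a(j)\ne a(i).\end{cases}$$
These are $i-1$ conditions in dimension $i$, so the choice is possible. The families $(e_i)$ and $(U_{a(i)}e_i)$ have the same Gram matrix. Hence there is an isometry $W:\mathbb C^n\to\mathbb C^N$ with $We_i=U_{a(i)}e_i$ for all $i$.

The matrix $B_a=I+\frac12(W^*U_a+U_a^*W)$ is positive semidefinite. The vectors $e_i$ with $a(i)=a$ are orthonormal and satisfy $B_ae_i=2e_i$. Thus $B_a\succeq2\sum_{a(i)=a}e_ie_i^*$, and
$$\|X_a\|_1+\operatorname{Re}\operatorname{tr}(W^*X_a)=\operatorname{tr}(B_aH_a)\ge2\sum_{a(i)=a}\langle H_ae_i,e_i\rangle\ge2\sum_{a(i)=a}\sigma_i(X_a).$$
Summing over $a$ cancels the terms involving $W$ and proves this case.

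*The general case.* Put $\psi(a,b,c)=2\max(a,b,c)-a-b-c$, which is $1$-Lipschitz in each variable. We must show that
$$E_f(x,y,z):=\sum_i\psi\big(f(x_i),f(y_i),f(z_i)\big)\le0.$$
On non-decreasing functions, $E_f$ depends linearly on $f$. On a finite set of points, a concave $f\in\mathcal M$ agrees with a nonnegative combination of functions $\min(t,s)$. So, as in [1, 3], it suffices to treat $f(t)=\min(t,s)$.

We use induction on $n$, the case $n=0$ being empty. If at most one of $x_1,y_1,z_1$ exceeds $s$, truncation at $s$ cannot increase any term of the sum, and the first case applies. By symmetry we may now assume $x_1,y_1>s$.

We use the following known fact ([4, Theorem 15], based on [8]). The triples of spectra of complex $N\times n$ matrices with zero sum are the solutions of a finite system of homogeneous linear inequalities. In particular, they are closed under addition. Adding $((t,0,\dots),(t,0,\dots),0)$ to $(x,y,z)$, we obtain for every $t>0$ matrices
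$$X_t=\operatorname{diag}(x_1+t,x_2,\dots,x_n)\quad\text{and}\quad Z_t$$
with $\sigma(Z_t)=z$ and $\sigma(X_t+Z_t)=(y_1+t,y_2,\dots,y_n)$.

Let $t\to\infty$ along a sequence for which $Z_t$ converges to some $Z_\infty$. Let $X^\circ,Z^\circ$ be $X_t,Z_\infty$ with the first row and column deleted. Elimination with the first diagonal entry as pivot gives
$$X_t+Z_t=L_t\,(p_t\oplus C_t)\,R_t,$$
where $L_t,R_t$ tend to identity matrices, $|p_t|\to\infty$, and $C_t\to X^\circ+Z^\circ$. So $X^\circ$ has spectrum $x^\circ=(x_2,x_3,\dots)$, and $X^\circ+Z^\circ$ has spectrum $y^\circ=(y_2,y_3,\dots)$. By induction, $E_f(x^\circ,y^\circ,z^\circ)\le0$.

Interlacing gives $z_j\ge z_j^\circ\ge z_{j+2}$. Thus the counts $\#\{j:z^\circ_j>\lambda\}$ and $\#\{j:z_{j+1}>\lambda\}$ differ by at most one, and both vanish for $\lambda\ge z_1$. Both sequences are sorted, so integration over $0<\lambda<s$ yields
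$$\sum_j|f(z_j^\circ)-f(z_{j+1})|\le f(z_1).$$
The first term of $E_f(x,y,z)$ is $\psi(s,s,f(z_1))=-f(z_1)$. Therefore
$$E_f(x,y,z)\le-f(z_1)+E_f(x^\circ,y^\circ,z^\circ)+f(z_1)\le0.\qquad∎$$

### 3.3 Proof of Theorem 2

Let $Z=Y-X$ and apply (8) to $X,-Y,Z$ with $f(t)=t$. Bound the maximum below by $\max(x_i,y_i)$ for $i\le m$, and by $z_i$ for $i>m$. This gives, for arbitrary $X$ and $Y$,
$$\sum_{i\le m}|x_i-y_i|+\Big(\sum_{i>m}z_i-\sum_{i\le m}z_i\Big)\le\sum_{i>m}(x_i+y_i).\tag{10}$$
Suppose $m_1(\mathbf A)\ge m$, $x_{m+1}=0$ and $Y$ is a competitor. The bracket is then positive by (4), and (2) follows. Since (2) implies $\|X\|_1<\|Y\|_1$, this also recovers the known sufficiency of (4) for the nuclear norm.

Conversely, assume (2). For $i\le m$ put $d_i=|x_i-y_i|$ and $b_i=\min(x_i,y_m)$. Then
$$b_i\le y_m\le b_i+d_i\qquad\text{and}\qquad b_i(b_i+d_i)\le x_iy_i.$$
Choose unit vectors $u_i,v_i\in\mathbb R^2$ at an angle $\phi_i$ with $x_iy_i\sin^2\phi_i=b_i(b_i+d_i)$. The symmetric matrix $y_iv_iv_i^T-x_iu_iu_i^T$ has trace $\pm d_i$ and determinant $-b_i(b_i+d_i)$. Its singular values are therefore $b_i+d_i$ and $b_i$.

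Let $y_k$ be the last positive entry of $y$, and define square matrices of size $m+k$ by
$$X=\bigoplus_{i\le m}x_iu_iu_i^T\oplus0,\qquad Y=\bigoplus_{i\le m}y_iv_iv_i^T\oplus\operatorname{diag}(y_{m+1},\dots,y_k).$$
The $m$ largest singular values of $Z=Y-X$ are the numbers $b_i+d_i$. Hence
$$\sum_{i>m}z_i-\sum_{i\le m}z_i=\sum_{i>m}y_i-\sum_{i\le m}d_i>0.$$
Any $\mathbf A$ with kernel $\mathbb KZ$ thus has $m_1(\mathbf A)\ge m$, and $Y$ is a competitor of $X$. The statement about $\Phi$ is now immediate from the definition of recovery. ∎

The noncommuting blocks are needed. For $m=2$, the pair $x=(3,1)$, $y=(3,1,1)$ satisfies (2) but cannot occur for vectors. The difference of the two vectors would need five nonzero entries. Their moduli would then be $(3,3,1,1,1)$, which violates the $\ell^1$ null space condition.

### 3.4 Explicit conditions on the measure

**Corollary 1.** *Let $f:[0,\infty)\to\mathbb R$ with $f(0)=0$. The following are equivalent.*

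1. *For all $m$ and $\mathbf A$, if the nuclear norm recovers rank $m$, so does $\|\cdot\|_f$.*
2. *For all $m$ and all dictionaries of unit vectors, if $\ell^1$ minimization uniquely recovers all $m$-sparse vectors, so does $f$-minimization.*
3. *For all $a,b>0$,*
$$0<f(a)\le\Big(1+\frac{|a-b|}{b}\Big)f(b).\tag{11}$$

*Proof.* Assume (11). Taking $a>b$ shows that $f(t)/t$ is non-increasing. If (2) holds and $\kappa=f(y_m)/y_m$, then
$$\sum_{i\le m}\big(f(x_i)-f(y_i)\big)\le\kappa\sum_{i\le m}|x_i-y_i|<\kappa\sum_{i>m}y_i\le\sum_{i>m}f(y_i).$$
This proves assertion 1 by Theorem 2. For vectors, the $\ell^1$ null space condition and (10), applied to diagonal matrices, give (2) for the decreasing rearrangements. This proves assertion 2.

Conversely, fix $a,b>0$ and integers $m\ge2$ and $k>m(1+|a-b|/b)$. Let $x$ consist of $m$ entries $a$, and $y$ of $k$ entries $b$. They satisfy (2), so assertion 1 gives $mf(a)<kf(b)$.

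Assertion 2 gives the same inequality. Take a unit vector $e$ and two centred regular simplices with unit vertices $(s_i)_{i\le m}$ and $(s'_j)_{j\le k}$, lying in three mutually orthogonal subspaces. Choose $\alpha,\beta\in(0,1)$ with $ma\alpha=kb\beta$. Consider the dictionary with atoms
$$\alpha e+\sqrt{1-\alpha^2}\,s_i,\qquad \beta e+\sqrt{1-\beta^2}\,s_j'.$$
Its kernel is spanned by $(a,\dots,a,-b,\dots,-b)$. The $\ell^1$ null space condition of order $m$ holds because $2m\max(a,b)<ma+kb$. So again $mf(a)<kf(b)$.

Taking $a=b$ gives $f(b)>0$. Letting $k/m$ decrease to $1+|a-b|/b$ gives (11). ∎

The class $\mathcal M$ consists exactly of the non-decreasing solutions of (11). There are other solutions: $f(t)=(2+t)/(1+t)$ for $t>0$ satisfies (11), although it is strictly decreasing on $(0,\infty)$.

### 3.5 Approximately low-rank matrices

Suppose $m_1(\mathbf A)\ge m$. By (4) and compactness, there is $\theta\in[0,1/2)$ with $\sum_{i\le m}z_i\le\theta\|Z\|_1$ on $\operatorname{Ker}(\mathbf A)$. Write $e_f(X)=\sum_{i>m}f(x_i)$.

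**Theorem 5.** *For every $f\in\mathcal M$, every matrix $X$, and every competitor $Y$ with $\|Y\|_f\le\|X\|_f$,*
$$\|X-Y\|_f\le\frac4{(1-2\theta)^2}\,e_f(X).$$

*Proof.* Put $Z=Y-X$, $c=1-2\theta$ and $\Delta=\sum_{i\le m}|x_i-y_i|$. By (10), $\tau=\max(x_{m+1},y_{m+1})$ is positive. Let $\kappa=f(\tau)/\tau$.

If $i\le m$ and $x_i>y_i$, then $x_i\ge\tau$, so
$$f(x_i)-f(y_i)\le(x_i-y_i)f(x_i)/x_i\le\kappa(x_i-y_i).$$
The hypothesis therefore gives $e_f(Y)\le e_f(X)+\kappa\Delta$. Multiplying (10) by $\kappa$, we get
$$\kappa\Delta+c\kappa\|Z\|_1\le e_f(X)+e_f(Y)\le2e_f(X)+\kappa\Delta.$$
So $\kappa\|Z\|_1\le2e_f(X)/c$. Mirsky's inequality gives $\Delta\le\theta\|Z\|_1$, and hence $e_f(Y)\le e_f(X)/c$.

Since $f(t)/t$ is non-increasing, $\sum_{i\le m}f(z_i)\le\theta\|Z\|_f$ (this is [5, Lemma 2]). The first $2m$ terms thus sum to at most $2\theta\|Z\|_f$. Weyl's inequality gives $z_{2j}\le z_{2j-1}\le x_j+y_j$, and $f$ is subadditive on scalars. It follows that
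$$c\|Z\|_f\le\sum_{i>2m}f(z_i)\le2\big(e_f(X)+e_f(Y)\big)\le4e_f(X)/c.\qquad∎$$

## 4 Conclusion and perspectives

The hierarchy (1) holds for real and complex matrices and for the whole admissible class, although the null space characterization behind its original proof does not. For the nuclear norm, condition (2) describes exactly the spectra that a competitor can have, and so identifies every spectral penalty that inherits its guarantees.

As in [5], there is a Bayesian reading. Consider a unitarily invariant prior proportional to $\exp(-\Phi(\sigma(X)))$, and noise-free measurements of a matrix of rank at most $m\le m_1(\mathbf A)$. Theorem 2 characterizes the priors for which the unique MAP estimate is always the nuclear norm solution. For all of them it can be computed by semidefinite programming, whatever dependence they impose between the singular values.

The results concern simultaneous recovery of all matrices of a given rank from exact measurements. They do not cover noise, or guarantees restricted to incoherent matrices as in matrix completion. We also leave two questions open. For nonconcave $f$, Lemma 1 compares measures but does not give an explicit test on the kernel. For $0<p<1$, Theorem 3 gives many penalties that inherit the guarantees of $\|\cdot\|_p$, but we do not have the exact analogue of (2).
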